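# A Short Proof of Exactness for Assortment Optimization under the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the exact method of Alfandari, Hassanzadeh and Ljubić for unconstrained assortment optimization under the nested logit model, with arbitrary nonnegative dissimilarity parameters and within-nest no-purchase options. The method combines fractional programming with a branch-and-bound algorithm for each nest. Most of its original justification consists of separate derivative estimates for a list of variable-fixing rules. We replace these estimates by one exchange inequality with a three-line proof. The inequality covers competitive and synergistic nests at every node of the tree, and it shows that two cases in which the method branches can be solved by sorting. We recover every theorem and proposition of the working paper, some in stronger form, except one fixing rule that is false as printed. For that rule we give a counterexample and supply the missing hypothesis. With the rule corrected or omitted, and in exact arithmetic, the method finds an optimal assortment.

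*Keywords:* assortment optimization, nested logit, fractional programming, variable fixing, branch-and-bound.

## 1. Introduction

In assortment optimization, a seller decides which products to display, knowing that each product changes the demand for the others. The nested logit model describes this interaction by grouping products into nests, so that a purchase results from two successive choices. Davis et al. [2] showed that an optimal assortment can be found in polynomial time if no dissimilarity parameter exceeds one and every customer who enters a nest buys from it. They also showed that the problem is NP-hard when either condition is dropped.

Alfandari et al. [1] gave an exact method that needs neither condition. The purpose of this paper is to prove its correctness more simply.

### 1.1. Problem definition

Let $M$ be the set of nests and $N$ the set of products. In nest $i$, product $k$ has revenue $r_{ik}\ge 0$ and preference weight $v_{ik}>0$; products of weight zero have no effect and are deleted. The nest has a no-purchase weight $v_{i0}\ge0$ and a dissimilarity parameter $\gamma_i\ge0$. The weight of entering no nest is $V_0\ge0$.

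For an assortment $\mathbf S=(S_i)_{i\in M}$ with $S_i\subseteq N$, put

$$V_i(S_i)=v_{i0}+\sum_{k\in S_i}v_{ik},\qquad D(\mathbf S)=V_0+\sum_{i\in M}V_i(S_i)^{\gamma_i}.$$

The problem is to maximize the expected revenue:

$$Z=\max_{\mathbf S}\Pi(\mathbf S),\qquad \Pi(\mathbf S)=\frac1{D(\mathbf S)}\sum_{i\in M}V_i(S_i)^{\gamma_i-1}\sum_{k\in S_i}r_{ik}v_{ik}.\tag{1}$$

A nest with $V_i(S_i)=0$ contributes zero to both the numerator and the denominator. We assume that at least one of the weights $V_0,v_{i0}$ is positive, so that $D>0$. Otherwise (1) is undefined for the empty assortment, and offering a single product of highest revenue is trivially optimal.

### 1.2. Motivation and main contribution

The main result of [1] is that a parametric search, combined with a tailored branch-and-bound (B&B) algorithm, solves (1). It consists of an optimality criterion (their Theorem 1) and the propositions that turn the criterion into an algorithm. We prove all of these parts. Statement numbers from [1], and our comments on them, refer to the working paper; we have not examined the text of the journal version.

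The criterion is classical and already has a very short proof, which we include without claiming novelty. The difficulty lies in the variable-fixing rules. In [1] they rest on four separate estimates of partial derivatives, one of which splits into two further cases, and the root is treated apart from the other nodes.

Our observation is that the objective of a single nest is itself a ratio, $C/V^{1-\gamma}$, where $C$ and $V$ are affine in the decision variables. We can therefore clear the denominator a second time. The only nonlinear term left is a power of one variable, which the mean value theorem handles (Lemma 1). This yields a single description of the optimum at any node (Theorem 2), and the rules are read off from it. We also shorten the hardness reduction and prove both pruning bounds together. No outside result is used beyond elementary calculus and, for hardness only, the NP-completeness of Subset-Sum.

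One statement cannot be recovered as printed: Proposition 5(i) of [1] can eliminate the unique optimum of a subproblem (Example 1). We prove it under the hypothesis that its original proof implicitly uses. This does not restrict the instances that the method solves. Table 1 gives the full correspondence.

**Table 1: The statements of [1] and their counterparts**

| In [1] | Here | Outcome |
|---|---|---|
| Theorem 1, Propositions 1 and 2 | Same numbers | Recovered |
| Proposition 3 | Proposition 3 | Shorter reduction |
| Propositions 4 and 5(ii) | Proposition 4 | Strengthened; one case split removed |
| Proposition 5(i) | Proposition 4(b), Example 1 | Corrected |
| Propositions 7 and 8 | Proposition 5 | Recovered; ties also fixed |
| Propositions 6 and 9 | Proposition 6 | One proof for both |

After a review of related work, Section 2 treats the parametric search, Section 3 treats the single-nest subproblem, and Section 4 concludes. Routine deductions are collected in Appendix A.

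### 1.3. Related literature

The parametric treatment of ratios goes back to Dinkelbach [3] and, for combinatorial problems, to Megiddo [8]. The resulting separation by nests appears in Davis et al. [2] and Gallego and Topaloglu [4]; Xie [11] gives a concise account.

The closest precedent for our argument is the analysis of the classical case $\gamma_i\le1$, $v_{i0}=0$. Davis et al. [2] prove that revenue-ordered assortments are optimal there by examining changes of a single product. The threshold $\gamma\lambda+(1-\gamma)R$, where $R$ is the expected revenue within the nest and $\lambda=Z$, occurs in [2] and [4]. Li and Rusmevichientong [7] give a related optimality condition. Our function $\theta$ below is this same threshold, and Theorem 2(ii) extends that line of reasoning. The fixing rules, the sign test on the quantity $H$, and the exponential bounds are due to [1].

Later work pursues other goals. Segev [10] obtains a fully polynomial approximation scheme under a capacity constraint. Kunnumkal [6] derives bounds and performance guarantees under cardinality constraints. Pham and Mai [9] develop exact branch-and-cut methods for overlapping nests with linear constraints, for dissimilarity parameters in $(0,1]$. We know of no proof of the fixing rules in the general setting other than that of [1].

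## 2. Fractional programming approach

### 2.1. Parametric reformulation

For a real number $\lambda$, define

$$G_\lambda(\mathbf S)=D(\mathbf S)\bigl(\Pi(\mathbf S)-\lambda\bigr),\qquad F(\lambda)=\max_{\mathbf S}G_\lambda(\mathbf S).$$

Throughout, the sign of a number is positive, zero or negative.

**Theorem 1.** *$F(\lambda)$ has the sign of $Z-\lambda$. If $F(\lambda)=0$, then $Z=\lambda$ and every maximizer of $G_\lambda$ is optimal for (1).*

*Proof.* Since $D>0$, each $G_\lambda(\mathbf S)$ has the sign of $\Pi(\mathbf S)-\lambda$. Hence their maxima have the same sign. If $F(\lambda)=0$, a maximizer satisfies $\Pi(\mathbf S)=\lambda=Z$. □

### 2.2. Decomposition by nests

**Proposition 1.** *We have $F(\lambda)=-\lambda V_0+\sum_{i\in M}\max_{S_i\subseteq N}f_i(S_i)$, where*

$$f_i(S_i)=V_i(S_i)^{\gamma_i-1}\Bigl(\sum_{k\in S_i}v_{ik}(r_{ik}-\lambda)-\lambda v_{i0}\Bigr),$$

*and $f_i(S_i)=0$ if $V_i(S_i)=0$. Maximizers of the $f_i$ together form a maximizer of $G_\lambda$.*

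*Proof.* Substituting (1) gives $G_\lambda(\mathbf S)=-\lambda V_0+\sum_i f_i(S_i)$, and the sets $S_i$ are chosen independently. □

### 2.3. Algorithmic details

The search of [1], with zero tolerance and no time limit, runs as follows. Start with any incumbent $\mathbf S_{best}$, and set $\lambda_l=\Pi(\mathbf S_{best})$ and $\lambda_u=\max_{i,k}r_{ik}$. Then repeat these steps:

1. Compute a maximizer $\mathbf S$ of $G_\lambda$ at $\lambda=(\lambda_l+\lambda_u)/2$.
2. Replace $\mathbf S_{best}$ by $\mathbf S$ if this increases $\Pi$.
3. Set $\lambda_u=\lambda$ if $F(\lambda)<0$, and $\lambda_l=\lambda$ otherwise.

If $F(\lambda)\ge0$, then $\Pi(\mathbf S)\ge\lambda$. If $F(\lambda)<0$, then $Z<\lambda$. Thus every iteration preserves

$$\lambda_l\le\Pi(\mathbf S_{best})\le Z\le\lambda_u.\tag{2}$$

The search stops when $F(\lambda)=0$, or when the maximizers computed in Step 1 pass the following test.

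**Proposition 2.** *If $\lambda_l\le Z\le\lambda_u$ and $\mathbf S$ maximizes both $G_{\lambda_l}$ and $G_{\lambda_u}$, then $\mathbf S$ is optimal for (1).*

*Proof.* See Appendix A. □

## 3. Subproblem analysis and branch-and-bound

We now fix $\lambda$ and one nest, and omit the index $i$. The subproblem is

$$\max_{S\subseteq N} f(S),\qquad f(S)=V(S)^{\gamma-1}C(S),\tag{3}$$

where

$$V(S)=v_0+\sum_{k\in S}v_k,\qquad C(S)=-\lambda v_0+\sum_{k\in S}v_k(r_k-\lambda).$$

If $V(S)=0$, then $C(S)=f(S)=0$. In all cases $f(S)$ has the sign of $C(S)$.

**Proposition 3.** *For any fixed rational $\gamma>1$, $\lambda>0$ and $v_0\ge0$, problem (3) is NP-hard.*

*Proof.* As in [1], we use Subset-Sum: given positive integers $b_1,\dots,b_n,B$, it is NP-complete to decide whether some of the $b_k$ sum to $B$ [5]. Put $A=v_0+1+B$. Give product $k\le n$ weight $b_k$ and revenue $0$. Give product $n+1$ weight $1$ and revenue $\lambda\gamma A/(\gamma-1)$.

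If $n+1\notin S$, then $f(S)\le0$. Otherwise, with $t=V(S)/A$,

$$f(S)=\frac{\lambda A^\gamma}{\gamma-1}\cdot\frac{\gamma-(\gamma-1)t}{t^{1-\gamma}}.$$

In the last fraction, the numerator is the tangent at $t=1$ to the strictly convex denominator. That fraction is therefore at most $1$, with equality exactly when $t=1$. So the Subset-Sum instance is solvable if and only if an optimal $S$ satisfies $\sum_{k\in S,\,k\le n}b_k=B$. □

### 3.1. An exchange inequality and the structure of a node

A *node* of the B&B tree is a pair of disjoint sets $(K,U)$, consisting of the products fixed as offered and the undecided products. Its solutions are the sets $S$ with $K\subseteq S\subseteq K\cup U$. The root is $(\varnothing,N)$.

**Lemma 1.** *Let $S$ and $T$ differ in exactly one product $k$, and let $f(T)\le y\le f(S)$. Suppose that $\gamma<1$ or that $V(S),V(T)>0$. Then, for some $\xi$ strictly between $V(S)$ and $V(T)$,*

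$$r_k-\lambda\ \ge\ (1-\gamma)\,y\,\xi^{-\gamma}\quad\text{if }k\in S,\qquad\quad r_k-\lambda\ \le\ (1-\gamma)\,y\,\xi^{-\gamma}\quad\text{if }k\notin S.$$

*Proof.* The function $C-yV^{1-\gamma}=V^{1-\gamma}(f-y)$ is nonnegative at $S$ and nonpositive at $T$. Subtracting and applying the mean value theorem gives

$$C(S)-C(T)\ \ge\ y\bigl(V(S)^{1-\gamma}-V(T)^{1-\gamma}\bigr)=(1-\gamma)\,y\,\xi^{-\gamma}\bigl(V(S)-V(T)\bigr).$$

Divide by $V(S)-V(T)=\pm v_k$. □

For a node $(K,U)$, and for any set $S$ with $V(S)>0$, define

$$P=K\cup\{k\in U:r_k\ge\lambda\},\qquad H=C(P),\qquad \theta(S)=\lambda+(1-\gamma)\frac{C(S)}{V(S)}.$$

**Theorem 2.** *Every node has an optimal solution $S$ with the following property.*

*(i) If $(1-\gamma)H=0$, then $S=P$.*

*(ii) If $(1-\gamma)H>0$, then $S=K\cup\{k\in U:r_k\ge\theta(S)\}$ and $\theta(S)>\lambda$. In particular, $S\subseteq P$.*

*(iii) If $(1-\gamma)H<0$, then $S\supseteq P$, and $r_k>\theta(P)$ for all $k\in S\setminus P$.*

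*When $\gamma>0$, parts (ii) and (iii) hold for every optimal solution of the node.*

*Proof.* The set $P$ maximizes $C$ over the node, so the optimal value has the sign of $H$. This proves (i), since either $f(P)=H=0$, or $\gamma=1$ and $f=C$.

In the other two cases, let $S$ be optimal and assume first that $\gamma>0$. As $f(S)$ and $H$ are nonzero, $V(S)$ and $V(P)$ are positive.

(ii) The function $\xi\mapsto(1-\gamma)f(S)\xi^{-\gamma}$ is positive and strictly decreasing, and it equals $\theta(S)-\lambda$ at $\xi=V(S)$. Take $k\in U$, obtain $T$ by removing $k$ from $S$ or adding it, and apply Lemma 1 with $y=f(S)$. The lemma applies also when $\gamma>1$, because then $C(T)\le H<0$ forces $V(T)>0$. If $k\in S$, then $\xi<V(S)$ and hence $r_k>\theta(S)$. If $k\notin S$, then $\xi>V(S)$ and hence $r_k<\theta(S)$.

(iii) For $k\in U\setminus S$, Lemma 1 with $T=S\cup\{k\}$ and $y=f(S)$ gives $r_k<\lambda$. Thus $P\subseteq S$. Now let $k\in S\setminus P$ and $T=S\setminus\{k\}$, so that the lemma applies with $\xi>V(T)\ge V(P)>0$.

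- If $\gamma<1$, take $y=f(S)$. Since $f(P)\le y<0$, we have $y\xi^{-\gamma}>f(P)V(P)^{-\gamma}=H/V(P)$.
- If $\gamma>1$, take $y=f(T)$. Since $C(T)\le H$ and $H>0$, we have $y\xi^{-\gamma}\le HV(T)^{\gamma-1}\xi^{-\gamma}<H/V(P)$.

In both cases $r_k\ge\lambda+(1-\gamma)y\xi^{-\gamma}>\theta(P)$.

If $\gamma=0$, the same comparisons with $\theta$ hold weakly, and only ties remain. In (ii), adding the products with $r_k=\theta(S)$ changes neither $f=C/V$ nor $\theta$. In (iii), a tie forces $f(S)=f(P)$, and we take $S=P$. □

Thus a node with $(1-\gamma)H\ge0$ needs no branching. It suffices to sort $U$ by decreasing revenue and compare the $|U|+1$ sets formed by adding an initial segment to $K$. This covers the root cases $\gamma<1$, $H>0$ and $\gamma>1$, $H<0$, both of which [1] passes to the B&B tree.

We next read off the rules of [1]. Write $P_0=\{k\in N:r_k\ge\lambda\}$ and $H_0=C(P_0)$. At a node with $U\ne\varnothing$, write

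$$V_1=V(K),\qquad C_1=C(K),\qquad W=\sum_{k\in U}v_k,\qquad \tau(r)=\lambda+(1-\gamma)\frac{C_1+(r-\lambda)W}{V_1+W}.$$

We say that products *may be included* (or *excluded*) if a single optimal solution of the node includes (or excludes) all of them.

### 3.2. Competitive nests ($\gamma\le1$)

**Proposition 4.** *Let $\gamma\le1$.*

*(a) If $H_0=0$, then $P_0$ solves (3).*

*(b) If $H_0>0$, the products outside $P_0$ may be excluded at the root. At a node with $U\subseteq P_0$, let $\bar r$ satisfy*

$$\bar r\ge\max_{j\in U}r_j\qquad\text{and}\qquad C_1\le(\bar r-\lambda)V_1.\tag{4}$$

*Then all $k\in U$ with $r_k\ge\tau(\bar r)$ may be included. The choice $\bar r=\max_{j\in K\cup U}r_j$ always satisfies (4).*

*(c) If $H_0<0$, the products in $P_0$ may be included at the root. At a node with $P_0\subseteq K$, all $k\in U$ with $r_k\le\lambda+(1-\gamma)C_1/V_1$ may be excluded.*

*Proof.* See Appendix A. □

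For $(K,U)=(\varnothing,P_0)$ and $\bar r=r_{\max}=\max_{j\in N}r_j$, the threshold in (b) is

$$\lambda+(1-\gamma)\Bigl(r_{\max}-\lambda-\frac{v_0r_{\max}}{V(P_0)}\Bigr),$$

which is that of [1, Proposition 4(ii)].

Part (c) contains [1, Propositions 4(iii) and 5(ii)]. With $r_{\min}=\min_{j\in U}r_j$, those statements use our threshold when $C_1/V_1<r_{\min}-\lambda$. Otherwise they use $\tau(r_{\min})$, which is then no larger than ours. Their case distinction is therefore unnecessary.

Proposition 5(i) of [1] is the inclusion rule of (b) with $\bar r=\max_{j\in U}r_j$, but without the second condition in (4). That condition cannot be dropped.

**Example 1.** Let $\gamma=1/2$, $v_0=0$, $\lambda=1$, $(r_1,r_2,r_3)=(9,4,3)$ and $(v_1,v_2,v_3)=(1,1,3)$. The sets $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ have values $8$, $11/\sqrt2$ and $17/\sqrt5$. By Theorem 2(ii), $\{1\}$ is the unique optimum.

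The root threshold is $5$, so only product 1 is fixed. Branching on product 2 and excluding it gives the node $(\{1\},\{3\})$. There $\tau(3)=11/4<r_3$, so the printed rule includes product 3. This eliminates the optimum and leaves $f(\{1,3\})=7$.

### 3.3. Synergistic nests ($\gamma>1$)

The next statement contains [1, Propositions 7 and 8].

**Proposition 5.** *Let $\gamma>1$.*

*(a) If $H_0=0$, then $P_0$ solves (3).*

*(b) If $H_0>0$, the products in $P_0$ may be included at the root. At a node with $P_0\subseteq K$, all $k\in U$ with $r_k\le\lambda-(\gamma-1)C_1/V_1$ may be excluded.*

*(c) If $H_0<0$, the products outside $P_0$ may be excluded at the root.*

*Proof.* See Appendix A. □

### 3.4. Upper bounds and exactness

The bounds of [1, Propositions 6 and 9] are two instances of one formula.

**Proposition 6.** *At a node with $C_1>0$, let $L=V_1+W/2$ if $\gamma\le1$, and $L=V_1$ if $\gamma>1$. Every solution $S$ of the node satisfies*

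$$f(S)\le V_1^{\gamma-1}C_1\exp\Bigl(\sum_{k\in U}v_k\max\Bigl\{0,\ \frac{\gamma-1}{L}+\frac{r_k-\lambda}{C_1}\Bigr\}\Bigr).$$

*Proof.* See Appendix A. □

The B&B algorithm processes a node by first applying any of the rules of Propositions 4 and 5. If no undecided product remains, it evaluates $f(K)$. Otherwise, it discards the node if Proposition 6 gives a bound no larger than the best value found so far. Failing that, it branches on an undecided product.

**Theorem 3 (Exactness).** *Consider any instance of Section 1.1, and assume exact arithmetic. For every nest and every $\lambda$, this B&B algorithm solves (3). The search of Section 2.3 holds an optimal assortment after finitely many iterations, and it stops only with an optimal assortment. If the test $F(\Pi(\mathbf S_{best}))=0$ is added after each iteration, the search always stops.*

*Proof.* Fixing products preserves the optimal value of a node, branching partitions its solutions, and a discarded node cannot improve on the best value found. The tree has depth at most $|N|$, so the algorithm solves (3). By Proposition 1, it provides the maximizers required by the search.

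The interval in (2) is halved at each iteration, and $\Pi$ takes finitely many values. Hence $\Pi(\mathbf S_{best})=Z$ after finitely many iterations. The stopping tests are correct by Theorem 1 and Proposition 2. By Theorem 1, the added test succeeds exactly when $\mathbf S_{best}$ is optimal. □

## 4. Conclusion

The exactness of the method of [1] rests mainly on clearing a denominator twice. The first time separates the nests. The second time gives an exchange inequality, from which the fixing rules follow at all nodes and for all nonnegative dissimilarity parameters, one of them in corrected form. The argument also confines branching to nodes with $(1-\gamma)H<0$. We have not measured the effect of this on running times.

## Appendix A.

*Proof of Proposition 2.* For any assortment $\mathbf T$, the difference $G_\lambda(\mathbf S)-G_\lambda(\mathbf T)$ is affine in $\lambda$ and nonnegative at $\lambda_l$ and $\lambda_u$. It is therefore nonnegative at $Z$. So $\mathbf S$ maximizes $G_Z$, and Theorem 1 applies. □

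*Proof of Proposition 4.* The root statements are Theorem 2 with $P=P_0$. At a node as in (c), we have $P=K$ and $H=C_1\le H_0<0$. The rule is then Theorem 2(iii), or Theorem 2(i) if $\gamma=1$.

At a node as in (b), we have $P=K\cup U$, and this set is optimal in cases (i) and (iii) of Theorem 2. In case (ii) it suffices to show $\theta(S)\le\tau(\bar r)$. Put $\delta=(\bar r-\lambda)V_1-C_1$. By (4), $\delta\ge0$ and $C(S)\le(\bar r-\lambda)V(S)-\delta$. Hence

$$\frac{C(S)}{V(S)}\le\bar r-\lambda-\frac{\delta}{V_1+W}=\frac{C_1+(\bar r-\lambda)W}{V_1+W},$$

as required. The last assertion of (b) follows from $\delta=\bar r v_0+\sum_{j\in K}v_j(\bar r-r_j)$. □

*Proof of Proposition 5.* The root statements are again Theorem 2 with $P=P_0$. At a node as in (b), we have $P=K$. This set is optimal in cases (i) and (ii) of Theorem 2, and case (iii) is the stated rule. □

*Proof of Proposition 6.* We use the same elementary estimates as [1]. Since $C_1>0$, we have $V_1>0$. Put $w=V(S)-V_1\in[0,W]$. The function $1/t$ is convex and decreasing, so

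$$\frac{w}{V_1+W/2}\le\frac{w}{V_1+w/2}\le\int_{V_1}^{V_1+w}\frac{dt}{t}\le\frac{w}{V_1}.$$

Thus $(V(S)/V_1)^{\gamma-1}\le e^{(\gamma-1)w/L}$ in both ranges of $\gamma$. Also $s\le e^{s-1}$ for every real $s$, including $s=C(S)/C_1$ when this is negative. Therefore

$$\frac{f(S)}{V_1^{\gamma-1}C_1}=\Bigl(\frac{V(S)}{V_1}\Bigr)^{\gamma-1}\frac{C(S)}{C_1}\le\exp\Bigl(\sum_{k\in S\setminus K}v_k\Bigl(\frac{\gamma-1}{L}+\frac{r_k-\lambda}{C_1}\Bigr)\Bigr).$$

The last sum is at most the sum of its positive terms over all of $U$. □
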